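# The value of bilevel learning for nonlocal image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the quadratic nonlocal denoising model with a nonlocal means kernel can be made by learning its parameters. The images have $n\times n$ pixels, a smooth edge of unknown contrast, and Gaussian noise. We optimize over the spatially dependent fidelity weight, the interaction radius, and the patch weights of Euclidean norm $o(\sqrt{\log n})$. The optimal mean squared error is $n^{-4/5+o(1)}$. The lower bound holds for one fixed distribution of images, so no amount of training data improves it. The learned model is therefore polynomially better than linear filtering and polynomially worse than total variation denoising. When the contrast is bounded below, the same parameters cannot beat $n^{-1-o(1)}$, but weights that depend on the offset between the two pixels attain the minimax rate $n^{-4/3}$ up to logarithms.

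## 1. Introduction

The model of Gilboa and Osher [9] denoises an image by minimizing a quadratic nonlocal energy. Its kernel is usually the nonlocal means kernel [4], computed from the noisy image itself. Following the bilevel approach of [8, 14], D'Elia, De los Reyes and Miniguano-Trujillo [7] proposed to learn its fidelity weight $\lambda(x)$ and its patch weights $w(\tau)$. They proved existence results and optimality conditions, and found that the learned model outperformed total variation on a test image. Limits of learned nonlocal models are studied in [6], and the choice of an optimal graph in [18]. These works leave open how small the error can be made.

Piecewise constant images with smooth edges are the standard test for this question [13]. Linear filters have error $n^{-2/3}$ on them [1], total variation achieves $n^{-1}$ up to logarithms [11], and the minimax benchmark is $n^{-4/3}$. The nonlocal means *filter* is analyzed in [2, 16], with error bounds near $n^{-1}$ at fixed contrast. An anisotropic version is nearly minimax [17].

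Those analyses use an explicit formula for the estimator. Risk bounds for Laplacian *regularization* [10, 19] use a graph that is independent of the noise. Neither approach applies to the model of [7], whose solution is the resolvent of a random Laplacian applied to the noise that generated it.

In this paper we prove that the optimal error of the learned model is
$$
n^{-4/5+o(1)}.
$$
We know of no earlier upper or lower rate specific to this model. The main restriction is $\|w\|_2=o(\sqrt{\log n})$, which we discuss in Section 2.2.

The exponent has a simple heuristic explanation. The solution averages the data along a random walk with, say, $K^2$ steps of length $\varepsilon$. It retains a fraction $K^{-2}$ of the noise at each pixel, which costs $K^{-4}$. An edge of contrast $\varepsilon^{-1/2}$ is invisible to the kernel and is blurred over a width $K\varepsilon$, which costs $K/n$. The two costs balance at $K=n^{1/5}$.

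Section 2 sets up the problem. Section 3 proves the lower bound and the matching upper bound. Section 4 treats offset-dependent weights, and Section 5 compares the rates.

## 2. Preliminaries on the nonlocal model

Let $\Omega=(\mathbb Z/n\mathbb Z)^2\subset\mathbb T=(\mathbb R/n\mathbb Z)^2$, with $n$ large. We observe $f=u_T+\xi$ on $\Omega$, where the $\xi(x)$ are independent standard Gaussians. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants.

### 2.1. Lower-level problem

The parameters $\theta=(\lambda,\varepsilon,w)$ are:

- a fidelity weight $\lambda:\Omega\to[0,\infty)$, not identically zero;
- an integer interaction radius $1\le\varepsilon\le n/2$;
- patch weights $w\ge0$, supported in $|\tau|_\infty\le n/100$.

A *link* is a pair $e=\{x,y\}$ with $0<|x-y|_\infty\le\varepsilon$. Its conductance is
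$$
\gamma_e=\exp\Big\{-\sum_\tau w(\tau)\big[(f(x+\tau)-f(y+\tau))^2-2\big]\Big\}.\tag{2.1}
$$
Subtracting $2$ multiplies all conductances by one constant, which can be absorbed in $\lambda$. Thus (2.1) is the kernel of [7].

Write $\nabla_e=\mathbf 1_x-\mathbf 1_y$ and $\nabla_ev=v(x)-v(y)$, and put
$$
L=\sum_e\gamma_e\nabla_e\nabla_e^{\top},\qquad \mathcal E(v)=\langle v,Lv\rangle,\qquad d(x)=\sum_{e\ni x}\gamma_e .
$$
We write $\mathcal E_B$ for the part of $\mathcal E$ that comes from links inside $B$. The denoised image $u$ minimizes $\mathcal E(v)+\sum_x\lambda(x)(v(x)-f(x))^2$, so
$$
Lu+\lambda(u-f)=0.\tag{2.2}
$$
The solution is unique and satisfies the maximum principle $\min f\le u\le\max f$.

### 2.2. Bilevel problem

A closed set $S\subset\mathbb T$ is *regular* if its boundary is a nonempty $C^{1,1}$ curve of reach at least $n/100$. Let $s$ be the signed distance to $\partial S$, positive inside $S$. Both sides of $\partial S$ contain a disc of radius $n/100$. The tube $\{|s|\le t\}$ has area at most $Cnt$ and contains at most $Cn(t+1)$ pixels. Moreover,
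$$
|s(x+z)-s(x)-z\cdot\nabla s(x)|\le C|z|^2/n\qquad\text{if }|s(x)|+|z|\le n/200.\tag{2.3}
$$

Our image class and loss are
$$
\mathcal C=\{h\mathbf 1_S:\ S\text{ regular},\ 0\le h\le1\},\qquad R(\theta,u_T)=n^{-2}\,\mathbb E\|u-u_T\|^2 .
$$
Fix a sequence $1\le W=W_n=o(\sqrt{\log n})$, and let $\mathcal U_{ad}$ be the set of all $\theta$ with $\|w\|\le W$. For a distribution $\Pi$ on $\mathcal C$, the bilevel problem with unlimited training data is
$$
\inf_{\theta\in\mathcal U_{ad}}\int R(\theta,u_T)\,d\Pi(u_T).\tag{2.4}
$$

**Remark 1.** On a constant image, the standard deviation of $\log\gamma_e$ is comparable to $\|w\|$. The constraint therefore limits how strongly the noise alone can change the kernel. It allows $\|w\|_1$ to be of order $n$, so edges can be cut completely. For noise variance $\sigma^2$, the corresponding quantity is $\sigma^2\|w\|$. It lies between $0.2$ and $2.1$ for all twelve learned weights tabulated in [7].

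We now define the distribution used in the lower bound. For a unit vector $\nu$, let $S_\nu$ be a square of side $n/3$, with corners rounded at radius $n/20$, one of whose sides has midpoint $0$ and inner normal $\nu$. Within distance $n/10$ of $0$, it coincides with $\{x\cdot\nu\ge0\}$. We call $\{|x|\le n/20\}$ its *central disc*, and translate this disc together with the set.

Let $\Pi_n$ be the law of $h\mathbf 1_{x_0+S_\nu}$, where $x_0$, $\nu$ and $h^2$ are independent and uniform on
$$
\Omega,\qquad \{\nu_j=(\cos\tfrac jn,\sin\tfrac jn):1\le j\le n\},\qquad \{0\}\cup\{2^{-k}:0\le k\le\log_2n\}.
$$

### 2.3. The effect of noise on the kernel

For $e=\{x,y\}$, let $\Delta_ev(\tau)=v(x+\tau)-v(y+\tau)$. Then $\gamma_e=e^{-D_e-X_e-Y_e}$, where
$$
D_e=\sum_\tau w\,(\Delta_eu_T)^2,\qquad X_e=\sum_\tau w\,[(\Delta_e\xi)^2-2],\qquad Y_e=2\sum_\tau w\,\Delta_eu_T\,\Delta_e\xi .
$$

We use the following inequality [15, Lemma 1]. For a positive semidefinite matrix $H$ and $t>0$, with probability at least $1-2e^{-t}$,
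$$
-2\|H\|_F\sqrt t\le\xi^\top H\xi-\operatorname{tr}H\le2\|H\|_F\sqrt t+2\|H\|t.\tag{2.5}
$$
Since $\|\Delta_e\|\le2$, it applies to $X_e$ with $\|H\|_F\le4\|w\|$ and $\|H\|\le4\|w\|_\infty$. Also, $Y_e$ is a centered Gaussian with standard deviation at most $4h\|w\|$. In particular, if $\|w\|\le C/\log n$, then with probability at least $1-n^{-20}$,
$$
c\,e^{-D_e}\le\gamma_e\le Ce^{-D_e}\ \text{ for all }e,\qquad\|\xi\|_\infty\le C\sqrt{\log n}.\tag{2.6}
$$

General admissible weights require more care. We write $\Theta$ for a factor $\exp(CW\sqrt{\log n})$, where $C$ may change from line to line. It equals $n^{o(1)}$ and absorbs powers of $\log n$. Put $m=\lceil\log^4n\rceil$.

**Lemma 2.1.** *Let $\theta\in\mathcal U_{ad}$ and $u_T\in\mathcal C$. There are an event $\mathcal N$ of probability $1-o(1)$ and a random set of "bad" pixels, both invariant under $\xi\mapsto-\xi$, with the following properties. Each pixel is bad with probability $o(1)$, and on $\mathcal N$:*

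1. *$\|\xi\|_\infty\le C\sqrt{\log n}$, and every link has $|Y_e|\le ChW\sqrt{\log n}$ and $\gamma_e\le\Theta e^{-D_e}$;*
2. *$\gamma_e\ge e^{-D_e}/\Theta$ if both endpoints are good, that is, not bad;*
3. *every $m\times m$ square contains at most $m/100$ bad pixels.*

*Proof.* Assertion 1 follows from Gaussian tails, the left inequality in (2.5), and a union bound.

Call $\tau$ heavy if $w(\tau)>W/\sqrt{\log n}$. There are at most $\log n$ heavy offsets, and their total weight is at most $W\sqrt{\log n}$. Call $x$ bad if
$$
\sum_{\tau\text{ heavy}}w(\tau)\xi(x+\tau)^2>5W\sqrt{\log n}.
$$
By (2.5), this has probability at most $2e^{-\sqrt{\log n}}$.

If both endpoints are good, the heavy offsets contribute at most $20W\sqrt{\log n}$ to $X_e$. By (2.5) with $t=C\log n$, with probability $1-o(1)$ the other offsets contribute at most $CW\sqrt{\log n}$ for every link. This proves 2.

Each set $x+\{\text{heavy offsets}\}$ meets at most $\log^2n$ sets of the same form. Among $m/100$ bad pixels, we can therefore select $k=\lceil\log^2n/100\rceil$ whose sets are disjoint. Hence 3 fails with probability at most $n^2(2m^2e^{-\sqrt{\log n}})^k=o(1)$. All the events used are invariant under $\xi\mapsto-\xi$. ∎

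We also need an elementary Poincaré inequality.

**Lemma 2.2.** *Let a set $B$ of pixels be divided into a rectangular array of cells with at most $q$ rows and $q$ columns. Suppose each cell $Q$ contains a set $G_Q$ with $k\le|G_Q|\le Ck$, and*
$$
\sum_{x\in G_Q,\ y\in G_{Q'}}(v(x)-v(y))^2\le K\,\mathcal E_{Q\cup Q'}(v)
$$
*whenever $Q$ and $Q'$ are equal or share a side. Then $G=\bigcup G_Q$ satisfies*
$$
\min_{a\in\mathbb R}\sum_G(v-a)^2\le CKq^2k^{-1}\mathcal E_B(v).
$$

*Proof.* Let $v_Q$ be the mean of $v$ on $G_Q$. Jensen's inequality gives
$$
\sum_{G_Q}(v-v_Q)^2\le K\mathcal E_Q(v)/k,\qquad (v_Q-v_{Q'})^2\le K\mathcal E_{Q\cup Q'}(v)/k^2 .
$$
The array has spectral gap at least $c/q^2$. Apply this to the values $v_Q$ and sum. ∎

## 3. Optimization with respect to $\lambda$, the radius and the weights

### 3.1. Choice of the edge direction

Weights concentrated on a line detect edges parallel to that line very well. The next lemma shows that no weight can do this in most directions. It is Córdoba's argument for the Kakeya maximal function [5].

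**Lemma 3.1.** *Let $\|w\|\le W$. For at least half of the directions $\nu_j$, every strip $\{t\le\tau\cdot\nu_j\le t+2\}$ has $w$-mass at most $J:=CW\sqrt{\log n}$.*

*Proof.* Extend $w$ to a function that is constant on the unit squares centered at the pixels. For each $j$, take a strip of maximal mass. The unit squares carrying this mass lie in a $4\times n$ rectangle $T_j$ whose long side is normal to $\nu_j$. Since $|T_j\cap T_k|\le Cn/(1+|j-k|)$,
$$
\sum_j\int_{T_j}w\le\|w\|\Big(\sum_{j,k}|T_j\cap T_k|\Big)^{1/2}\le CWn\sqrt{\log n}.
$$
Markov's inequality finishes the proof. ∎

We call these directions *typical*. Note that $J\le\log n$ for large $n$. If $\nu$ is typical and $x,y$ lie in the central disc of a translate of $S_\nu$, then
$$
D_{xy}\le h^2J\,\big(1+|(x-y)\cdot\nu|\big).\tag{3.1}
$$

### 3.2. Blurring of faint edges

Fix $0<\delta<1/30$ and $\theta\in\mathcal U_{ad}$. Put
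$$
b=\frac{\min(\varepsilon n^{1/5},n)}{100},\qquad \ell=n^\delta b,\qquad\mu=n^{-2}\sum_x\min(\lambda(x),\varepsilon^2).
$$

The energy of $u$ due to noise can be much larger than the energy of a faint edge. To separate them, we average the solutions for $\xi$ and $-\xi$.

**Proposition 3.2.** *Let $\min(\varepsilon,n^{4/5})\le r\le\min(\varepsilon,b)$, and suppose that*
$$
\mu\le\eta:=\varepsilon r^3/\ell^2 .
$$
*Let $\nu$ and $h>0$ be such that $D_{xy}\le1$ for all links in the central disc of $S_\nu$ with $|(x-y)\cdot\nu|\le r$. Then, for at least half of the $x_0\in\Omega$, the image $u_T=h\mathbf 1_{x_0+S_\nu}$ satisfies*
$$
\mathbb E\|u-u_T\|^2\ge c\,h^2nb.
$$

*Proof. Step 1: localization.* Let $\chi=\min\{1,(2-|s|/\ell)_+\}$ and $Z=\{|s|\le3\ell\}$. Every link with an endpoint where $\chi>0$ lies in $Z$, and $|Z|\le Cn\ell$.

If $r<\varepsilon$, then $b=n/100$, so $\ell\ge n$ and $\chi\equiv1$. If $r=\varepsilon$, then $\eta=\varepsilon^4/\ell^2$. This gives the first inequality in
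$$
\sum_{e\ni x}(\nabla_e\chi)^2\le C\eta,\qquad\sum_{x\in Z}\min(\lambda(x),\varepsilon^2)\le C\eta n\ell.\tag{3.2}
$$
By Markov's inequality, the second holds for at least half of the translates. Fix such a translate and work on $\mathcal N$.

*Step 2: a Caccioppoli inequality.* Suppose that
$$
Lv+\lambda(v-g)=\sum_e\sqrt{\gamma_e}\,F_e\nabla_e .
$$
For $e=\{x,y\}$, put $\chi_e^2=(\chi(x)^2+\chi(y)^2)/2$. We claim that
$$
\sum_e\gamma_e\chi_e^2(\nabla_ev)^2\le\Theta\eta\Big(\sum_Zv^2+n\ell\|g\|_\infty^2\Big)+C\sum_e\chi_e^2F_e^2.\tag{3.3}
$$

Let $\tilde g=g\mathbf 1_{\{\lambda>\varepsilon^2\}}$ and $\hat v=v-\tilde g$, and test the equation with $\psi=\chi^2\hat v$. The discrete product rule gives
$$
\nabla_e\psi=\chi_e^2\nabla_ev+\chi_eT_e,\qquad|T_e|\le\chi_e|\nabla_e\tilde g|+|\nabla_e\chi|\,(|\hat v(x)|+|\hat v(y)|).
$$
The term $-\lambda(v-g)\hat v$ is nonpositive where $\lambda>\varepsilon^2$, and at most $\lambda g^2/4$ elsewhere. By Young's inequality, the left side of (3.3) is at most
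$$
C\sum_e\gamma_eT_e^2+C\sum_Z\min(\lambda,\varepsilon^2)g^2+C\sum_e\chi_e^2F_e^2.
$$
Since $\gamma_e\le\Theta$, we have
$$
\sum_e\gamma_eT_e^2\le\Theta\varepsilon^2\sum_Z\tilde g^2+\Theta\eta\sum_Z(v^2+\tilde g^2).
$$
Now $\varepsilon^2\tilde g^2\le\min(\lambda,\varepsilon^2)g^2$, so (3.2) proves the claim.

*Step 3: reflection of the noise.* Let $u^\pm$, $\gamma^\pm$ and $L^\pm$ correspond to the data $u_T\pm\xi$. Apply (3.3) to $u^-$ with $F=0$. The maximum principle gives
$$
\sum_e\gamma^-_e\chi_e^2(\nabla_eu^-)^2\le\Theta\eta n\ell .
$$
The average $\bar u=(u^++u^-)/2$ satisfies
$$
L^+\bar u+\lambda(\bar u-u_T)=\tfrac12(L^+-L^-)u^-.
$$
Since $\gamma_e^\pm=e^{-D_e-X_e\mp Y_e}$, this equation has the form of Step 2 with
$$
F_e^2=\gamma_e^-\sinh^2(Y_e)\,(\nabla_eu^-)^2\le\Theta h^2\gamma_e^-(\nabla_eu^-)^2.
$$
A second application of (3.3) yields
$$
\sum_e\gamma_e^+\chi_e^2(\nabla_e\bar u)^2\le\Theta\eta\,\big(\|\bar u-u_T\|^2+h^2n\ell\big).\tag{3.4}
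$$

*Step 4: connectivity across the edge.* We find at least $cn/b$ disjoint squares $B$ of side $\lfloor b\rfloor$, contained in the central disc and centered on the edge. Each will have a subset $G$ with $|G|\ge0.99|B|$ such that
$$
\min_a\sum_G(v-a)^2\le\frac{\Theta b^2}{\varepsilon r^3}\,\mathcal E^+_B(v)\qquad\text{for all }v.\tag{3.5}
$$

Suppose first that $r\ge\log^5n$. Orient the squares along the edge, and put $\varepsilon'=\min(\varepsilon,b)\ge\varepsilon/50$. Divide each square into cells whose normal side lies in $[r/8,r/4]$ and whose tangential side lies in $[\varepsilon'/8,\varepsilon'/4]$.

Let $G_Q$ consist of the good pixels of $Q$. By Lemma 2.1, they form a fraction $1-o(1)$ of $Q$. Any two good pixels in equal or adjacent cells are linked with conductance at least $1/\Theta$. Lemma 2.2, with $q\le Cb/r$ and $k\ge c\,r\varepsilon$, gives (3.5).

Suppose next that $r<\log^5n$, so that $r=\varepsilon$. Use axis-parallel squares and cells with sides in $[m,2m]$. Let $G_Q$ be the union of the rows and columns of $Q$ that contain no bad pixel. A cell has at most $0.04m$ bad pixels, so $|G_Q|\ge0.99|Q|$, and two adjacent cells have a good row or column running through both.

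Any two points of $G_Q\cup G_{Q'}$ are therefore joined inside $Q\cup Q'$ by at most $Cm$ nearest-neighbor links of conductance at least $1/\Theta$. Lemma 2.2 again gives (3.5), because $\Theta$ absorbs powers of $m$ and $\varepsilon$.

*Step 5: conclusion.* Assume that $\|\bar u-u_T\|^2\le c_0h^2nb$. Since $\chi=1$ on the squares, (3.4) and (3.5) give
$$
\sum_B\min_a\sum_G(\bar u-a)^2\le\Theta h^2nb^2/\ell=o(h^2nb).
$$
Each side of the edge contains at least a third of each $G$. Hence the same sum with $u_T$ in place of $\bar u$ is at least $ch^2nb$. For small $c_0$, this contradicts the triangle inequality.

Thus $\|\bar u-u_T\|^2>c_0h^2nb$ on $\mathcal N$. Finally, $u^+$ and $u^-$ have the same law, so convexity gives $\mathbb E\|u-u_T\|^2\ge\mathbb E\|\bar u-u_T\|^2$. ∎

### 3.3. Lower bound

**Theorem 3.3.** *Uniformly in $\theta\in\mathcal U_{ad}$,*
$$
\int R(\theta,u_T)\,d\Pi_n(u_T)\ge n^{-4/5-o(1)}.
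$$

*Proof.* Each contrast has probability at least $c/\log n$, and at least half of the directions are typical. Since $\delta$ is arbitrary, it suffices to find a contrast for which $\mathbb E\|u-u_T\|^2\ge n^{6/5-7\delta}$, for every typical direction and on average over translations. The values of $h^2$ below are understood to be rounded down to a power of two.

Put $a(x)=\min(1,\lambda(x)/\varepsilon^2)$.

*Case 1: $\|a\|\ge n^{3/5-3\delta}$.* Take $h=0$. Equation (2.2) gives $a|\xi|\le|u|+\varepsilon^{-2}|Lu|$. On $\mathcal N$ we have $\|L\|\le\Theta\varepsilon^2$, so $\|u\|^2\ge\|a\xi\|^2/\Theta$. Since $\mathbb E[\xi(x)^2;\mathcal N]\ge1/2$, we obtain $\mathbb E\|u\|^2\ge n^{6/5-6\delta}/\Theta$.

In the remaining cases, $\|a\|<n^{3/5-3\delta}$. By Cauchy–Schwarz,
$$
\mu\le\varepsilon^2n^{-2/5-3\delta}.\tag{3.6}
$$

*Case 2: $\varepsilon\le n^{4/5}$.* Take $r=\varepsilon$ and $h^2=n^{-\delta}/\varepsilon$. Then $\eta\ge\varepsilon^2n^{-2/5-2\delta}\ge\mu$, and (3.1) gives $D_{xy}\le1$ on the required links. Proposition 3.2 yields an error of at least $cn^{6/5-\delta}$.

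*Case 3: $\varepsilon>n^{4/5}$ and $\|w\|_1\le n^{4/5+5\delta}$.* Take $r=\min(\varepsilon,b)$ and $h^2=n^{-4/5-5\delta}$. Every link has $D_e\le h^2\|w\|_1\le1$. By (3.6), $\eta\ge c\varepsilon^4n^{-2-2\delta}\ge\mu$. Proposition 3.2 yields an error of at least $cn^{6/5-5\delta}$.

*Case 4: $\varepsilon>n^{4/5}$ and $\|w\|_1>n^{4/5+5\delta}$.* We first show that an edge of contrast $h=1$ leaves many pixels with small degree. Let $g(x)=\sum_\tau w(\tau)\mathbf 1_{S_\nu}(x+\tau)$. Then $D_{xy}\ge|g(x)-g(y)|$ for all $x,y$.

In the central disc, $g(x)=\Gamma(x\cdot\nu)$ for a nondecreasing function $\Gamma$. It rises from $0$ to $\|w\|_1$ on $[-n/50,n/50]$, and $\Gamma(t+2)-\Gamma(t)\le\log n$ by Lemma 3.1. We can therefore choose at least $\|w\|_1/(12\log n)$ levels $t_k$ in this interval whose values $\Gamma(t_k)$ are more than $10\log n$ apart.

The sets
$$
U_k=\{y\in\Omega:|g(y)-\Gamma(t_k)|\le5\log n\}
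$$
are disjoint, so at least half of them have at most $24n^2\log n/\|w\|_1$ elements. For each such $k$, the central disc contains at least $cn$ pixels $x$ with $x\cdot\nu\in[t_k,t_k+2]$. These pixels have $D_{xy}\ge4\log n$ for all $y\notin U_k$. We thus obtain a deterministic set of at least $n^{9/5}$ pixels at which, on $\mathcal N$,
$$
d(x)\le\Theta(|U_k|+1)\le n^{6/5-4\delta}.
$$

Let $P=\{\lambda>n^{6/5-3\delta}\}$ and $p=|P|/n^2$. On average over translations, a fraction $p$ of these pixels lies in $P$. At such a pixel, (2.2) and the maximum principle give $u(x)-f(x)=o(1)$ on $\mathcal N$. The average error is therefore at least $cpn^{9/5}$, which suffices if $p\ge n^{-3/5}$.

If $p<n^{-3/5}$, Cauchy–Schwarz on $P$ gives
$$
\mu\le n^{6/5-3\delta}+\varepsilon^2n^{-2/5-3\delta}\sqrt p\le2\varepsilon n^{2/5-3\delta}.
$$
Now take $r=n^{4/5}$ and $h^2=n^{-4/5-\delta}$. Then $\eta\ge\varepsilon n^{2/5-2\delta}\ge\mu$. By (3.1), Proposition 3.2 applies and yields an error of at least $cn^{6/5-\delta}$. ∎

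### 3.4. Matching upper bound

For $\lambda\equiv1$, we have $u=Af$ with $A=(I+L)^{-1}$. Since $Au_T$ minimizes $\|v-u_T\|^2+\mathcal E(v)$,
$$
\|u-u_T\|^2\le2\|A\xi\|^2+2\min_v\big\{\|v-u_T\|^2+\mathcal E(v)\big\}.\tag{3.7}
$$
We will also use the variational formula
$$
\langle p,Ap\rangle=\sup_{v\ne0}\frac{\langle p,v\rangle^2}{\|v\|^2+\mathcal E(v)}.\tag{3.8}
$$

The usual estimate $\|A\xi\|^2\le\langle\xi,A\xi\rangle$ loses a power of $n$. The next lemma avoids this loss, although $A$ depends on $\xi$. Let $A_0$ be the diagonal matrix with entries $1/(1+d(x))$. Let $c_e$ be the gradient of $\log\gamma_e$ with respect to $\xi$, and put
$$
\kappa_2=\max_e\|c_e\|,\qquad\kappa_\infty=\max_e\|c_e\|_\infty,\qquad T=\operatorname{tr}A_0^2+\operatorname{tr}(A-A_0).
$$

**Lemma 3.4.** $\ \mathbb E\|A\xi\|^2\le C\,\mathbb E\big[(1+\kappa_2^2)\,T+n^2\kappa_\infty^2\big]$.

*Proof.* Put $A'=A-A_0$. Since $A_0^{-1}$ is the diagonal of $I+L$, expanding the product gives $\operatorname{tr}(A'(I+L)A')=\operatorname{tr}A'$. Consequently,
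$$
\|A'\|_F^2+\sum_e\gamma_e\|A'\nabla_e\|^2=\operatorname{tr}A',\qquad\|A\|_F^2\le2T.\tag{3.9}
$$

For a smooth vector field $V$ such that $V$ and $\nabla V$ have polynomial growth, the second-order Stein identity [20, 3] states that
$$
\mathbb E(\langle\xi,V\rangle-\operatorname{div}V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).
$$
Apply it to each row of $A$. With $\zeta(x)=\sum_j\partial_jA(x,j)$, we obtain
$$
\mathbb E\|A\xi-\zeta\|^2\le\mathbb E\|A\|_F^2+\mathbb E\sum_j\|\partial_jA\|_F^2 .
$$

We have $\partial_jA=-\sum_e\gamma_ec_e(j)\,A\nabla_e\nabla_e^\top A$ and $ALA=A-A^2$. Therefore
$$
\sum_j\|\partial_jA\|_F^2=\sum_{e,e'}\gamma_e\gamma_{e'}\langle c_e,c_{e'}\rangle\langle A\nabla_e,A\nabla_{e'}\rangle^2\le\kappa_2^2\|ALA\|_F^2\le\kappa_2^2\|A\|_F^2 .
$$
Since $c_e$ is affine in $\xi$, this also verifies the growth condition.

Next, $\zeta=-\sum_e\gamma_e\langle c_e,A\nabla_e\rangle A\nabla_e$. Pair this with a unit vector and use Cauchy–Schwarz and $\|ALA\|\le1$. We get
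$$
\|\zeta\|^2\le\sum_e\gamma_e\langle c_e,A\nabla_e\rangle^2\le2\kappa_2^2\sum_e\gamma_e\|A'\nabla_e\|^2+4\kappa_\infty^2\sum_x\frac{d(x)}{(1+d(x))^2}.
$$
The lemma follows from (3.9). ∎

**Theorem 3.5.** *Let*
$$
\lambda\equiv1,\qquad\varepsilon=\lceil n^{1/5}\rceil,\qquad\rho=\varepsilon^2,\qquad w=\frac{\mathbf 1_{\{|\tau|\le\rho\}}}{\rho\log n}.
$$
*Then $\theta\in\mathcal U_{ad}$, and $R(\theta,u_T)\le Cn^{-4/5}\log^2n$ for all $u_T\in\mathcal C$.*

*Proof.* We have $\|w\|\le C/\log n$. The minimum in (3.7) and the integrand in Lemma 3.4 are at most $Cn^2(1+\|\xi\|^2)$, so it suffices to bound them on the event (2.6). On that event, differentiating (2.1) gives $\kappa_2\le C$ and $\kappa_\infty\le C/\rho$. In particular, $n^2\kappa_\infty^2\le Cn^{6/5}$.

*Step 1: the contribution to $T$ near the edge.* Let $|s(x)|\le4\rho$ and $\nu=\nabla s(x)$. By (2.3),
$$
s(x+z)=s(x)+z\cdot\nu+o(1)\qquad\text{for }|z|\le2\rho.\tag{3.10}
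$$
At least $\varepsilon$ links $\{x,x+z\}$ have $|z\cdot\nu|\le1$. For each of them, the two clean patches can differ only where $|s(x)+\tau\cdot\nu|\le2$. There are $O(\rho)$ such offsets, so $D_e\le C$ and $\gamma_e\ge c$.

Averaging $v(x)^2\le2v(y)^2+2(v(x)-v(y))^2$ over these links and using (3.8), we obtain $A(x,x)\le C/\varepsilon$. The contribution of $x$ to $T$ is at most $A(x,x)$. These pixels therefore contribute at most $Cn\rho/\varepsilon\le Cn^{6/5}$.

*Step 2: the contribution to $T$ away from the edge.* Let $|s(x)|>4\rho$. All links in the square of half-side $\rho$ about $x$ have conductance comparable to $1$. In particular, $A_0(x,x)^2\le C\varepsilon^{-4}$.

Put $p(y)=\gamma_{xy}/(1+d(x))$. Applying the resolvent identity twice gives
$$
(A-A_0)(x,x)=\langle p,Ap\rangle .
$$
Let $Q_k$ be the square about $x$ of half-side $2^k\varepsilon\le\rho$, and let $v_k$ be the mean of $v$ on $Q_k$. Lemma 2.2, with cells of side comparable to $\varepsilon$, gives
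$$
\sum_{Q_k}(v-v_k)^2\le C|Q_k|\,\varepsilon^{-4}\mathcal E(v).
$$
It follows that $|v_k-v_{k+1}|\le C\varepsilon^{-2}\mathcal E(v)^{1/2}$. The last mean is at most $C\varepsilon^{-2}\|v\|$ in absolute value.

The vector $p$ is supported in $Q_0$, has total mass at most $1$, and satisfies $\|p\|\le C/\varepsilon$. Hence
$$
|\langle p,v\rangle|\le|v_0|+C\varepsilon^{-2}\mathcal E(v)^{1/2}\le C\varepsilon^{-2}\log n\,\big(\|v\|^2+\mathcal E(v)\big)^{1/2}.
$$
By (3.8), these pixels contribute at most $Cn^2\varepsilon^{-4}\log^2n$ to $T$. Lemma 3.4 now gives $\mathbb E\|A\xi\|^2\le Cn^{6/5}\log^2n$.

*Step 3: the bias.* We may assume $h>0$. Put $t=\min(\varepsilon,h^{-2}\log n)$ and $\beta=\varepsilon t/10$, so that $2\varepsilon\le\beta\le\rho/10$. In (3.7), take
$$
v=h\min\{1,\tfrac12(1+s/\beta)_+\}.
$$
Then $\|v-u_T\|^2\le Ch^2n\beta$.

A link $\{x,x+z\}$ on which $v$ varies has $|s(x)|\le2\beta$. Let $k=\lfloor|z\cdot\nabla s(x)|\rfloor$. By (3.10), $|\nabla_ev|\le h(k+2)/\beta$. For $k\ge4$, the clean patches differ on a strip of width at least $k-2$ that lies within $\rho/2$ of their center. Hence $D_e\ge ch^2(k-4)/\log n$.

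For each $x$ and each $k\le2\varepsilon$, there are $O(\varepsilon)$ such links. Therefore
$$
\mathcal E(v)\le Cn\beta\,\frac{h^2\varepsilon}{\beta^2}\sum_{k\le2\varepsilon}(k+2)^2e^{-ch^2k/\log n}\le\frac{Ch^2n\varepsilon t^3}{\beta}.
$$
Both bias terms are at most $Ch^2t\,n\varepsilon\le Cn\varepsilon\log n$. ∎

Theorems 3.3 and 3.5 together give the main result.

**Corollary 3.6.** *We have*
$$
\inf_{\theta\in\mathcal U_{ad}}\ \sup_{u_T\in\mathcal C}R(\theta,u_T)=n^{-4/5+o(1)}.
$$
*The bilevel problem (2.4) has value at most $Cn^{-4/5}\log^2n$ for every $\Pi$, and value $n^{-4/5+o(1)}$ for $\Pi=\Pi_n$. Any admissible parameter learned from data independent of the test pair has expected test error at least $n^{-4/5-o(1)}$ under $\Pi_n$.*

## 4. Optimization with respect to offset-dependent weights

We now exclude faint edges by fixing $h_0>0$ and assuming $h_0\le h\le1$. Let $\bar R(S,h)$ be the risk averaged over a uniform shift of $S$ by a vector in $[0,1]^2$. Some randomization of this kind is needed to see rates below $1/n$, because a smooth curve can weave around the individual pixels of a grid row.

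### 4.1. Weights that do not depend on the offset

**Proposition 4.1.** *For every $\theta\in\mathcal U_{ad}$, there is a regular set $S$ with $\bar R(S,1)\ge n^{-1-o(1)}$.*

*Proof.* Let $\nu$ be typical and let $S$ be any translate of $S_\nu$. Let $M_+(x)$ and $M_-(x)$ be the sums of $e^{-D_{xy}}$ over the pixels $y$ linked to $x$ that lie inside and outside $S$, respectively.

Choose $cn$ disjoint pairs of adjacent pixels $x\in S$, $x'\notin S$ within $n/40$ of the center of the central disc. Each of these pixels has at least $c\varepsilon$ links to either side of the edge with normal displacement at most $2$. By (3.1), all four numbers $M_\pm(x)$, $M_\pm(x')$ are at least $\varepsilon/\Theta$.

For $h=1$, the function $D$ satisfies the triangle inequality, and $D_{xx'}\le2J$. The sets of pixels linked to $x$ and to $x'$ differ in $O(\varepsilon)$ elements. Hence $M_\pm(x)$ and $M_\pm(x')$ agree up to a factor $\Theta$. For one pixel of each pair, the opposite side of the edge therefore carries a fraction at least $1/\Theta$ of $M_++M_-$. Let $\mathcal X$ be the set of these pixels.

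Call $x\in\mathcal X$ *active* if all of the following hold:

- the event $\mathcal N$ occurs and $x$ is good;
- good pixels carry at least half of its opposite-side sum;
- $f(x)\le0$ when $x\in S$, and $f(x)\ge1$ when $x\notin S$.

By Lemma 2.1 and Markov's inequality, each $x\in\mathcal X$ is active with probability at least $c$. An active pixel has $d(x)\ge\varepsilon/\Theta$, and its links across the edge have total conductance $d_\times(x)\ge d(x)/\Theta$.

Put $v=u-u_T$ and $p_{xy}=\gamma_{xy}/(\lambda(x)+d(x))$. At an active pixel, (2.2) gives
$$
\Big|v(x)-\sum_yp_{xy}v(y)\Big|\ge\frac{\lambda(x)+d_\times(x)}{\lambda(x)+d(x)}\ge\frac1\Theta .
$$
Thus $v(x)^2+\sum_yp_{xy}v(y)^2\ge1/\Theta$. Here $p_{xy}\le\Theta/\varepsilon$, and each $y$ is linked to $O(\varepsilon)$ pixels of $\mathcal X$. Summing over the active pixels and taking expectations gives $\mathbb E\|v\|^2\ge n/\Theta$. ∎

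### 4.2. A minimax kernel

We enlarge the family of kernels to
$$
\gamma_{xy}=\omega(z)\exp\Big\{-\sum_\tau w_z(\tau)\big[(f(x+\tau)-f(y+\tau))^2-2\big]\Big\},\qquad z=y-x,\tag{4.1}
$$
where $\omega\ge0$ and $w_z\ge0$ are even in $z$. The lower-level problem remains one symmetric linear system.

Oriented patches are used in [17], and splitting the pixels into sublattices to obtain independence is used in [12]. In the construction below, the offset supplies both the orientation and the splitting.

**Theorem 4.2.** *Let $n$ be a large power of two. There is a kernel (4.1) with $\|w_z\|\le1$ for all $z$ such that, with $\lambda\equiv1$,*
$$
\bar R(S,h)\le n^{-4/3}(\log n)^C
$$
*for all regular $S$ and all $h\in[h_0,1]$. Every estimator satisfies $\sup_S\bar R(S,1)\ge cn^{-4/3}$.*

*Proof.* Let $r=n^{1/3}$, and let $N$ be a power of two in $[\log^6n,2\log^6n)$. Set $\omega(z)=0$ unless $z=Nv$ for an integer vector $v$. There are two kinds of links.

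- *Line links.* If $v$ is primitive and $|v|\le r$, set $\omega(z)=r^2/|v|^2$ and use the patch $\{jv:0<|j|\le N/4\}$.
- *Other links.* For all remaining $z=Nv\ne0$, set $\omega(z)=n^{-4/3}$ and use the patch $\{0<|\tau|_\infty\le N/4\}$.

In both cases, $w_z$ is uniform on the patch and has total mass $\log^2n$. Then $\|w_z\|\le C/\log n$, so (2.6) holds for $\gamma_e/\omega(z)$ with probability at least $1-n^{-20}$.

The matrix $A$ is block diagonal over the cosets of $N\mathbb Z^2$. No patch offset lies in $N\mathbb Z^2$, so each block is independent of the noise on its own coset. Hence $\mathbb E\|A\xi\|^2=\mathbb E\|A\|_F^2$.

Both $\|A\|_F^2$ and the minimum in (3.7) are always at most $n^2$. It therefore suffices to bound $\mathcal E(u_T)$ and $\|A\|_F^2$ on the event (2.6), on average over the shift. The average number of pixels with $|s|\le t$ is at most $Cnt$, for every $t>0$.

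*Step 1: links across the edge.* Call a link *cut* if its clean patches differ on at least a quarter of the offsets. It then has $D_e\ge h_0^2\log^2n/4$, so all cut links together contribute $o(1)$ to $\mathcal E(u_T)$.

A link of the second kind that crosses the edge is cut unless both endpoints have $|s|\le N$. Indeed, the patch of a pixel with $|s|>N$ lies entirely on its own side, while every patch of this kind has at least a quarter on the side of its center. The uncut links of the second kind thus contribute at most $C(nN)^2n^{-4/3}=CN^2n^{2/3}$.

Now consider a line link with $x\in S$ and $x+z\notin S$. Put $\Delta=-z\cdot\nabla s(x)$. By (2.3),
$$
|s(x+az)-s(x)+a\Delta|\le s_0:=C|z|^2/n\qquad\text{for }|a|\le2.
$$
In particular, $0\le s(x)\le\Delta+s_0$.

Suppose $\Delta\ge100s_0$. If $s(x)\ge\Delta/2$, then $x+az\in S$ and $x+z+az\notin S$ for all $a\in[1/8,1/4]$. If $s(x)<\Delta/2$, the same holds for all $a\in[-1/4,-1/8]$. In both cases the link is cut.

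An uncut line link with $q/2<|v|\le q$ therefore satisfies
$$
|s(x)|\le CN^2q^2/n,\qquad|v\cdot\nabla s(x)|\le CNq^2/n .
$$
On average, there are at most $CN^2q^2$ such pixels $x$.

A symmetric convex set of area $\alpha$ contains at most $2\alpha+2$ primitive vectors: either its lattice points are collinear, or Pick's theorem applies. So for $q\le r$, each $x$ admits at most $CN$ vectors $v$, each with $\omega\le4r^2/q^2$. Summing over $q=r,r/2,\dots$, the line links contribute at most $CN^3r^2\log n$ on average.

*Step 2: pixels away from the edge.* Let $Z=\{|s|\le N\}$, and let $A_*$ be the compression of $A$ to $\Omega\setminus Z$. Since $A^2\le A$,
$$
\|A\|_F^2\le\|A_*\|_F^2+2\sum_{x\in Z}A(x,x).
$$

Divide $\Omega\setminus Z$ into $2N^2$ classes according to the coset and the side of the edge. Each class has at least $cn^2/N^2$ pixels. Within a class, all pairs have conductance at least $cn^{-4/3}$, except possibly for $O(r^2)$ line links at each pixel. Each class therefore has spectral gap at least $cn^{2/3}/N^2$.

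By (3.8), $A_*$ is dominated by the resolvent of the disjoint union of these graphs. It follows that $\|A_*\|_F^2\le2N^2+CN^4n^{2/3}$.

*Step 3: pixels near the edge.* Put $t=|s(x)|$ and $t_0=CN^2r^2/n$, with $C$ large. The pixels with $t\le t_0$ contribute at most $CN^2r^2$ on average, because $A(x,x)\le1$.

For $t_0<t\le N$, let $\nu=\nabla s(x)$ and
$$
K=\{v:\ |v\cdot\nu^\perp|\le r/2,\ |v\cdot\nu|\le t/(20N)\}.
$$
By (2.3), the set $x+3NK$ lies on one side of the edge. Let $\mu_1\le\mu_2$ be the successive minima of $K$, attained by independent primitive vectors $v_1,v_2$, and put $k_i=\lceil1/\mu_i\rceil$. Minkowski's second theorem, $\mu_1\mu_2|K|\le4$, gives $k_1k_2\ge crt/N$.

Consider the grid
$$
\{x+N(iv_1+jv_2):\ 0\le i<k_1,\ 0\le j<k_2\}.
$$
If $k_i\ge2$, then $|v_i|\le\mu_ir<r$, so the grid links in direction $v_i$ are line links with $\omega\ge k_i^2/4$. Their patches lie in $x+3NK$. Hence their conductance is at least $ck_i^2$.

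The Laplacian of the grid with conductances $ck_i^2$ has cosine eigenfunctions, bounded by $2/\sqrt{k_1k_2}$ after normalization. Its eigenvalues are at least $c(i^2+j^2)$. By (3.8),
$$
A(x,x)\le\frac4{k_1k_2}\sum_{i<k_1,\,j<k_2}\frac1{1+c(i^2+j^2)}\le\frac{CN\log n}{rt}.
$$
Summing over dyadic ranges of $t$ gives at most $CNn^{2/3}\log^2n$ on average. This proves the upper bound.

*Step 4: the minimax lower bound.* This is the usual hypercube construction [13]. Let $k=\lceil Cn^{1/3}\rceil$, and take $S_\nu$ with a straight side of slope $1/k$. Choose $cn/k$ disjoint horizontal intervals of length $3k$ along this side.

On any subset of these intervals, move the side outward by a smooth vertical bump of height at most $2/k$, equal to $2/k$ on the middle third. The curvature is $O(k^{-3})$, so all the resulting sets are regular when $C$ is large.

Over $k$ consecutive columns, the heights of the side modulo $1$ are spaced by $1/k$. For every shift, each bump therefore changes between $1$ and $8$ pixels. Under the uniform prior on subsets, every estimator makes an expected squared error of at least $c$ for each bump, even if it knows the shift. The total is at least $cn^{2/3}$. ∎

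## 5. Comparison between methods

The table lists worst-case mean squared errors, up to factors $n^{o(1)}$.

| Method | Contrast one, random shift | Arbitrary contrast |
|---|---|---|
| Linear filtering [1, 16] | $n^{-2/3}$ | $n^{-2/3}$ |
| Model of [7], best $\theta\in\mathcal U_{ad}$ | at least $n^{-1}$ | $n^{-4/5}$ |
| Total variation [11] | at most $n^{-1}$ | at most $n^{-1}$ |
| Offset-dependent kernel (4.1) | $n^{-4/3}$, minimax | not determined |

These results do not contradict the experiments in [7]. The comparison there uses a textured image at fixed resolution, with parameters fitted to that image. Corollary 3.6 shows that the ranking reverses at high resolution when one set of parameters must handle edges of different contrasts.

We have used periodic boundary conditions in place of the volume constraint of [7]. Our lower bounds do not cover weights with $\|w\|\ge c\sqrt{\log n}$, for which the noise alone can change conductances by powers of $n$. Whether the exponent $4/5$ remains optimal when those weights are admitted is open.
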